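\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}

\title{Finite Horizon Singular Control between Continuous Free Boundaries: a Short Proof via Dynkin Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Y.~Yang on the finite horizon singular control of a nondegenerate one dimensional diffusion with affine drift. The theorem says that the integrated value of a Dynkin game is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation, and that reflection, possibly followed by a jump at maturity, is optimal. The control costs are $C^{1,2}$, the data satisfy a monotonicity condition, and the continuation region of the game is assumed to be the band between two curves. Yang requires these curves to be $C^1$, and we need only their continuity. Over a time step of length $r$ the value of the game differs from its mean by $O(r)$, and a geometric series turns this bound into smooth fit. The proof uses no penalization, no parabolic $L^p$ or Schauder estimates, and no local analysis at the free boundaries.
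\end{abstract}

\section{Introduction}

In a singular control problem one displaces a diffusion by a process of bounded variation and pays for the displacement. The value function is expected to solve an HJB equation with a gradient constraint. Once a $C^{1,2}$ solution is available, It\^o's formula identifies the optimal policy. The difficulty lies in obtaining this regularity across the free boundaries.

In one dimension, the derivative of the value function is often the value of a zero-sum stopping game; see Karatzas and Wang \cite{KW}, Fukushima and Taksar \cite{FT}, and Boetius \cite{Bo}. Finite horizon models were solved through such a game, or through the corresponding double obstacle problem, by Dai and Yi \cite{DY} and De Angelis and Ferrari \cite{DF}, and recently in \cite{JKPR,XXZ}. Second order regularity in the control problem then amounts to smooth fit in the game.

There are two usual ways to prove smooth fit. The analytic one penalizes the obstacles and applies parabolic $L^p$ estimates and a Sobolev embedding; see \cite{Fr,DY}. The probabilistic one differentiates the stochastic flow and proves that the boundary points are regular; see De Angelis and Peskir \cite{DP}.

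Yang \cite{Y} considered control costs that depend on both time and state. His main result \cite[Theorems 4.1, 4.2 and 5.2]{Y} gives a classical solution and an optimal reflection policy when the two free boundaries are $C^1$. His argument studies the geometry of the stopping sets, extends the equation of the game to a rectangle, invokes parabolic regularity theory, and estimates time difference quotients along the free boundaries.

We prove this result by a shorter route, for boundaries that are only continuous. Let $P_r$ be the semigroup of the diffusion of the game, killed on leaving a large interval. Let $z$ be the value of the game with its boundary values subtracted. The saddle point property and the spectral theorem give, in a few lines each,
\[
\|P_rz(t+r)-z(t)\|_\infty\le\kappa r,\qquad
\|(P_r\phi)'\|_\infty\le\kappa r^{-3/4}\|\phi\|_\infty .
\]
Thus halving $r$ changes the derivative of $P_rz(t+r)$ by $O(r^{1/4})$, and these changes are summable. This is smooth fit. One integration in space then gives an explicit continuous formula for the time derivative of the control value. The only result on games that we import is the existence of a measurable value and a saddle point \cite{EP}.

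The ingredients have precedents. The first bound is a probabilistic form of the Lewy--Stampacchia inequality \cite{LS}. The closest work on optimal stopping is that of Jacka and Norgilas \cite{JN}, who derive smooth pasting from the fact that the value lies in the domain of the extended generator, and that of Bolli and Ferrari \cite{BF}, who derive $C^1$ regularity from a mild representation and semigroup gradient estimates. The dyadic summation is Bernstein's device from approximation theory; see \cite{BB}. Integrating the game value, verifying by It\^o's formula and truncating the terminal payoff are done as in \cite{FT,Y}. Our contribution is to combine these ideas into a direct proof.

Section \ref{form} states the problem. Section \ref{game} proves the regularity of the game value, and Section \ref{control} solves the control problem. Section \ref{terminal} treats the jump at maturity. Section \ref{free} compares our hypotheses with those of \cite{Y}, two of which need an interpretation.

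\section{Problem Formulation}\label{form}

Let $\mu(x)=cx+d$, and let $\sigma$ be bounded and differentiable with $\inf\sigma>0$. The controlled process is
\begin{equation}\label{X}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t+dA^{(1)}_t-dA^{(2)}_t,\qquad X_{s-}=x .
\end{equation}
An admissible policy $\mathcal S$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$, and adapted right continuous processes $X,A^{(1)},A^{(2)}$ that satisfy (\ref{X}) on $[s,T]$. The $A^{(i)}$ are nondecreasing, vanish at $s-$, and form the minimal decomposition of their difference. In \cite{Y} the process $X$ must also stay in a compact set. We do not require this, but our optimal process has that property.

A jump is charged along the segment that it crosses. With $A^{(i),c}$ the continuous part of $A^{(i)}$, write
\[
\int\phi\circ dA^{(i)}=\int_s^T\phi(t,X_t)\,dA^{(i),c}_t
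+\sum_{t\in[s,T]:\,\Delta A^{(i)}_t>0}\ \int_{X_{t-}\wedge X_t}^{X_{t-}\vee X_t}\phi(t,y)\,dy .
\]
The problem is to minimize $k_{\mathcal S}(s,x)=\E\,\mathcal K$, where
\begin{equation}\label{cost}
\mathcal K=\int_s^TH(t,X_t)\,dt+\int e^{-ct}f_1\circ dA^{(1)}+\int e^{-ct}f_2\circ dA^{(2)}+G(X_T)
\end{equation}
and
\[
H(t,x)=\int_0^xh(t,y)\,dy+C(t),\qquad G(x)=\int_0^xe^{-cT}g(y)\,dy .
\]
The integrable function $C$ adds the same amount to the cost of every policy. We fix it in (\ref{W}), with the same normalization as \cite{Y}.

\section{Time Inhomogeneous Dynkin Game}\label{game}

The game is played on the diffusion
\[
dY_t=(\sigma\sigma'+\mu)(Y_t)\,dt+\sigma(Y_t)\,dB_t,\qquad Y_s=x .
\]
So that this equation makes sense, $\sigma'$ is understood to be locally integrable. Then $Y$ is the regular diffusion with generator
\[
Lu=\frac1m(pu')',\qquad m(y)=\exp\int_0^y\frac{2\mu}{\sigma^2},\qquad p=\tfrac12\sigma^2m,
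\]
and it does not explode, by Feller's test. Put $\mathcal L=\partial_t+L$. The minimizer chooses a stopping time $\tau\in[s,T]$, the maximizer chooses a stopping time $\nu\in[s,T]$, and the payoff is
\begin{align*}
J_{(s,x)}(\tau,\nu)=\E_{(s,x)}\Big[&\int_s^{\tau\wedge\nu}e^{ct}h(t,Y_t)\,dt-1_{\{\nu<\tau\}}f_1(\nu,Y_\nu)\\
&+1_{\{\tau<\nu\}}f_2(\tau,Y_\tau)+1_{\{\tau=\nu=T\}}g(Y_T)\Big].
\end{align*}

\begin{assumption}\label{A1}
The functions $f_1,f_2,g,h$ are bounded and continuous, and $f_1,f_2>0$. Moreover $-f_1(T,y)\le g(y)\le f_2(T,y)$, with equality on the left for all sufficiently negative $y$ and on the right for all sufficiently large $y$.
\end{assumption}

We use the following theorem of Ekstr\"om and Peskir \cite[Theorem 2.1]{EP}. Consider a continuous strong Markov process and continuous payoffs $G_1\le G_3\le G_2$, paid respectively when the maximizer stops first, when both stop together, and when the minimizer stops first. Suppose that the payoffs have integrable suprema along the paths and coincide at the horizon. Then the game has a measurable value, and the entry times into the sets where the value equals $G_1$ and $G_2$ form a saddle point.

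To apply it, take time and the running integral as extra coordinates. Freeze $Y$ and the integral at time $T$, and let the payoffs $-f_1,0,f_2$ move linearly to $g$ during $[T,T+1]$. In this extra period either player secures $g(Y_T)$ by waiting, so the game is unchanged. We obtain the following.

\begin{theorem}\label{saddle}
Under Assumption \ref{A1} the game has a measurable value $V$, with $-f_1\le V\le f_2$ and $V(T,\cdot)=g$. Let $\hat\nu$ and $\hat\tau$ be the entry times of $(t,Y_t)$, truncated at $T$, into
\[
E_1=\{t<T,\ V=-f_1\}\quad\text{and}\quad E_2=\{t<T,\ V=f_2\},
\]
respectively. Then $J(\hat\tau,\nu)\le V=J(\hat\tau,\hat\nu)\le J(\tau,\hat\nu)$ for all $\tau,\nu$.
\end{theorem}

\begin{assumption}\label{A2}
We have $f_1,f_2\in C^{1,2}([0,T]\times\R)$. The functions
\[
\rho_1=e^{ct}h-\mathcal Lf_1,\qquad \rho_2=e^{ct}h+\mathcal Lf_2
\]
are strictly increasing in $y$, and $\rho_1(t,a(t))=\rho_2(t,b(t))=0$ for continuous curves $a<0<b$ on $[0,T]$.
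\end{assumption}

The functions $\rho_i$ are continuous.\footnote{This is clear if $\sigma\in C^1$. In general $\rho_i(t,\cdot)$ is a monotone derivative, hence continuous by Darboux's theorem, and $\rho_i(\cdot,y)$ is continuous. Separate continuity and monotonicity in one variable give joint continuity.}

\begin{lemma}\label{sign}
Under Assumptions \ref{A1} and \ref{A2}, $E_1\subset\{y\le a(t)\}$ and $E_2\subset\{y\ge b(t)\}$.
\end{lemma}

\begin{proof}
Let $s<T$ and $x>a(s)$. Let $\theta\in(s,T)$ be the exit time from a small neighborhood of $(s,x)$ on which $\rho_1>0$. Since $V\ge J(\hat\tau,\theta)$, Dynkin's formula for $f_1$ gives
\[
(V+f_1)(s,x)\ge\E\Big[\int_s^{\hat\tau\wedge\theta}\rho_1(t,Y_t)\,dt+1_{\{\hat\tau<\theta\}}(f_1+f_2)(\hat\tau,Y_{\hat\tau})\Big]>0 .
\]
The second inclusion is symmetric.
\end{proof}

\begin{assumption}\label{A3}
There are continuous functions $\ta,\tb:[0,T]\to\R$ such that
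\[
E_1=\{t<T,\ y\le\ta(t)\},\qquad E_2=\{t<T,\ y\ge\tb(t)\}.
\]
\end{assumption}

Assumptions \ref{A1}--\ref{A3} are in force for the rest of this section and in the next. By Lemma \ref{sign}, $\ta\le a<0<b\le\tb$ on $[0,T]$. Define
\[
\rho=\rho_11_{\{y<\ta(t)\}}+\rho_21_{\{y>\tb(t)\}},\qquad
M_t=V(t,Y_t)+\int_s^te^{cu}h(u,Y_u)\,du .
\]
Thus $\rho$ is negative below $\ta$, zero between the curves, and positive above $\tb$.

For every stopping time $\theta\in[s,T]$,
\begin{equation}\label{DP}
\E M_{\theta\wedge\hat\tau}\le V(s,x)\le\E M_{\theta\wedge\hat\nu}.
\end{equation}
Indeed, by the strong Markov property the left side equals $J(\hat\tau,\nu)$, where $\nu$ is the first entry into $E_1$ at or after $\theta$, truncated at $T$. The right side is symmetric.

Fix any interval $I=(-R,R)$ so large that it contains the ranges of $\ta$ and $\tb$, and that $g(-R)=-f_1(T,-R)$ and $g(R)=f_2(T,R)$. Let $\zeta$ be the exit time of $Y$ from $I$, and let $K$ bound $|\rho_1|$ and $|\rho_2|$ on $[0,T]\times\bar I$. The letter $\kappa$ denotes constants that depend only on the data and on $R$.

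\begin{lemma}\label{step}
For $x\in I$ and $0<r\le T-s$, put $\theta=(s+r)\wedge\zeta$ and $D_r(s,x)=\E M_\theta-V(s,x)$. Then $|D_r(s,x)|\le Kr$. If $x\ne\ta(s),\tb(s)$, then $D_r(s,x)/r\to\rho(s,x)$ as $r\downarrow0$.
\end{lemma}

\begin{proof}
We have $V\ge-f_1$, with equality at time $\hat\nu$ if $\hat\nu<\theta$. So (\ref{DP}) and Dynkin's formula for $f_1$ give
\[
D_r(s,x)\ge\E[M_\theta-M_{\theta\wedge\hat\nu}]\ge\E\int_{\theta\wedge\hat\nu}^\theta\rho_1(t,Y_t)\,dt\ge-Kr .
\]
The same argument with $\hat\tau$ and $f_2$ gives $D_r\le Kr$.

Now let $x\ne\ta(s),\tb(s)$ and $r<T-s$. Let $\eta>s$ be the first time at which $Y$ meets one of the two curves. Then
\[
\E M_{\theta\wedge\eta}-V(s,x)=\E\int_s^{\theta\wedge\eta}\rho(t,Y_t)\,dt=r\rho(s,x)+o(r).
\]
The first equality is (\ref{DP}) if $x$ lies between the curves, and Dynkin's formula otherwise. By the strong Markov property at $\eta$ and the bound just proved,
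\[
|\E[M_\theta-M_{\theta\wedge\eta}]|\le Kr\,\mathbb P(\eta<s+r)=o(r).\qedhere
\]
\end{proof}

Let $P_r\phi(y)=\E_{(0,y)}[\phi(Y_r);\,r<\zeta]$. We recall the classical description of this semigroup (see \cite[Chapter 4, especially \S4.11]{IM}). It maps bounded measurable functions into $C_0(I)$ and is strongly continuous on $C_0(I)$. On $L^2(I,m\,dy)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$, it equals $e^{rL}$. Here $L$ is self-adjoint on the dense subspace $\mathcal D=\{u\in H^1_0:pu'\in H^1\}$ of $H^1_0(I)$, and
\[
\langle-Lu,w\rangle=\int_Ipu'w'\,dy,\qquad u\in\mathcal D,\ w\in H^1_0(I).
\]
Let $\mathcal X$ be the Banach space of functions in $C^1(\bar I)$ that vanish at $\pm R$, with the norm $\|u\|_{\mathcal X}=\|u'\|_\infty$.

\begin{lemma}\label{grad}
For $r>0$ we have $\|P_r\phi\|_{\mathcal X}\le\kappa r^{-3/4}\|\phi\|_2$. The map $r\mapsto P_r\phi$ is continuous from $(0,\infty)$ into $\mathcal X$.
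\end{lemma}

\begin{proof}
Let $u=P_r\phi$ and $q=pu'$. By the spectral theorem, $u\in\mathcal D$ and $\|Lu\|_2\le\|\phi\|_2/r$, so $\int p(u')^2\le\|\phi\|_2^2/r$. The function $u'=q/p$ is continuous and has a zero by Rolle's theorem. Since $q'=mLu$,
\[
\|q\|_\infty^2\le2\int_I|qq'|\,dy\le\kappa r^{-3/2}\|\phi\|_2^2 .
\]
Continuity follows by writing $P_r=P_\delta P_{r-\delta}$.
\end{proof}

\begin{theorem}\label{Vreg}
Under Assumptions \ref{A1}--\ref{A3}, $V$ is continuous on $[0,T]\times\R$. The derivative $V_y$ exists and is continuous on $[0,T)\times\R$, and $|V_y(t,0)|\le\kappa(T-t)^{-3/4}$. For $\chi\in C^1_c(\R)$ and $t<T$,
\begin{equation}\label{weak}
\frac d{dt}\int V\chi\,dy=\int\Big[\tfrac12\sigma^2V_y\chi'+(\rho-e^{ct}h-\mu V_y)\chi\Big]dy .
\end{equation}
\end{theorem}

\begin{proof}
Since $R$ is arbitrarily large, it suffices to work on $I$. Choose $\psi_0,\psi_1\in C^1[0,T]$ so that
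\[
\psi(t,y)=\psi_0(t)+\psi_1(t)\int_0^y\frac{du}{p(u)}
\]
equals $-f_1$ at $y=-R$ and $f_2$ at $y=R$. Then $L\psi=0$, and $z(t)=(V-\psi)(t,\cdot)$ vanishes at $\pm R$. Hence
\[
P_rz(t+r)-z(t)=D_r(t,\cdot)-\E_{(t,\cdot)}\int_t^{(t+r)\wedge\zeta}(e^{cu}h+\psi_t)(u,Y_u)\,du .
\]
Put $F=\rho-e^{ct}h-\psi_t$. Lemma \ref{step} and bounded convergence give
\begin{equation}\label{key}
\|P_rz(t+r)-z(t)\|_\infty\le\kappa r,\qquad
\frac{P_rz(t+r)-z(t)}r\to F(t)\ \text{ in }L^2 .
\end{equation}

\emph{Regularity.} Fix $t<T$ and let $u_r=P_rz(t+r)$. By Lemma \ref{grad} and (\ref{key}),
\[
\|u_{2r}-u_r\|_{\mathcal X}=\big\|P_r\big[P_rz(t+2r)-z(t+r)\big]\big\|_{\mathcal X}\le\kappa r^{1/4}.
\]
Sum this over $r=2^{-n}(t_1-t)$, $n\ge1$. Since $u_r\to z(t)$ uniformly, we get $z(t)\in\mathcal X$ and
\begin{equation}\label{approx}
\|z(t)-P_{t_1-t}z(t_1)\|_{\mathcal X}\le\kappa(t_1-t)^{1/4},\qquad t<t_1\le T .
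\end{equation}
For fixed $t_1$, the subtracted term is continuous in $t<t_1$ with values in $\mathcal X$. So for $t_0<t_1$,
\[
\limsup_{t\to t_0}\|z(t)-z(t_0)\|_{\mathcal X}\le2\kappa(t_1-t_0)^{1/4}.
\]
Letting $t_1\downarrow t_0$ shows that $z\in C([0,T);\mathcal X)$. The bound on $V_y$ follows from (\ref{approx}) with $t_1=T$ and Lemma \ref{grad}. Continuity of $V$ at time $T$ follows from (\ref{key}) with $r=T-t$, because $z(T)\in C_0(I)$.

\emph{The equation.} For $\varphi\in\mathcal D$, the symmetry of $P_r$ gives
\[
\langle z(t+r)-z(t),\varphi\rangle=\langle P_rz(t+r)-z(t),\varphi\rangle-\langle z(t+r),P_r\varphi-\varphi\rangle .
\]
By (\ref{key}), the continuous function $\langle z(t),\varphi\rangle$ therefore has the right derivative $\langle F(t),\varphi\rangle+\int pz_y\varphi'$. This is continuous in $t$, because $\ta$ and $\tb$ are. Thus
\[
\langle z(t)-z(0),\varphi\rangle=\int_0^t\Big(\langle F(u),\varphi\rangle+\int_Ipz_y(u,y)\varphi'\,dy\Big)du,
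\]
and by density this holds for all $\varphi\in H^1_0(I)$. Take $\varphi=\chi/m$ with $\chi\in C_c^1(I)$. Since $p\varphi'=\frac12\sigma^2\chi'-\mu\chi$ and $\int p\psi_y\varphi'=0$, we obtain (\ref{weak}).
\end{proof}

\section{Time Inhomogeneous Singular Control}\label{control}

Let $\mathcal A=\frac12\sigma^2\partial_x^2+\mu\partial_x$, and define
\begin{equation}\label{W}
\begin{gathered}
W(t,x)=\int_0^xe^{-ct}V(t,y)\,dy,\qquad
\Lambda(t,x)=\int_0^xe^{-ct}\rho(t,y)\,dy,\\
C(t)=-\mathcal AW(t,0).
\end{gathered}
\end{equation}
By Theorem \ref{Vreg}, $C$ is continuous and integrable on $[0,T)$. The function $\Lambda$ is continuous, because $\rho_1,\rho_2,\ta,\tb$ are.

\begin{theorem}\label{HJB}
Under Assumptions \ref{A1}--\ref{A3}, $W\in C^{1,2}([0,T)\times\R)\cap C^{0,1}([0,T]\times\R)$ and $W(T,\cdot)=G$. For $t<T$,
\begin{equation}\label{eq}
W_t+\mathcal AW+H=\Lambda,
\end{equation}
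where $\Lambda=0$ for $x\in[\ta(t),\tb(t)]$ and $\Lambda>0$ elsewhere. Moreover,
\begin{align*}
&W_x=-e^{-ct}f_1&&\text{for }x\le\ta(t),\\
&-e^{-ct}f_1<W_x<e^{-ct}f_2&&\text{for }\ta(t)<x<\tb(t),\\
&W_x=e^{-ct}f_2&&\text{for }x\ge\tb(t).
\end{align*}
\end{theorem}

\begin{proof}
The regularity in $x$ comes from Theorem \ref{Vreg}, and the statements on $W_x$ from Assumption \ref{A3}. The sign of $\Lambda$ follows from that of $\rho$, since $\ta<0<\tb$. It remains to treat $W_t$.

The function $Q=\mathcal AW+H-\Lambda$ is continuous on $[0,T)\times\R$. Multiply (\ref{weak}) by $e^{-ct}$, use $\mu V_y+cV=(\mu V)_y$, and integrate by parts. The result is
\[
-\frac d{dt}\int W\chi'\,dx=\int Q\chi'\,dx,\qquad\chi\in C_c^1(\R).
\]
Hence $W(t,x)-W(0,x)+\int_0^tQ(u,x)\,du$ does not depend on $x$. It vanishes at $x=0$, where $W=Q=0$. So $W_t$ exists and equals the continuous function $-Q$.
\end{proof}

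Evaluating (\ref{eq}) at $x=\ta(t)$ shows that $C$ is the function so denoted in \cite{Y}.

We now construct the reflection policy $\mathcal S^*$. Since $\min(\tb-\ta)>0$, \cite[Theorem 2.6]{BKR} assigns to each continuous path $\xi$ on $[s,T]$ a unique path
\[
\Gamma\xi=\xi+A^{(1)}-A^{(2)}\in[\ta,\tb],
\]
where $A^{(1)}$ and $A^{(2)}$ are nondecreasing and increase only when $\Gamma\xi=\ta$ and $\Gamma\xi=\tb$, respectively. The only possible jump is at time $s$, to the nearest point of $[\ta(s),\tb(s)]$. The explicit formula given there shows that $\Gamma$ is nonanticipative and Lipschitz in the uniform norm. So the equation
\[
d\xi_t=\mu((\Gamma\xi)_t)\,dt+\sigma((\Gamma\xi)_t)\,dB_t,\qquad\xi_s=x,
\]
has bounded, continuous, nonanticipative coefficients. Every such equation has a weak solution \cite[Chapter IV, Theorem 2.2]{IW}. The process $X=\Gamma\xi$ defines $\mathcal S^*$.

\begin{theorem}\label{veri}
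Under Assumptions \ref{A1}--\ref{A3}, for all $(s,x)\in[0,T]\times\R$ and all admissible $\mathcal S$,
\[
k_{\mathcal S}(s,x)\ge W(s,x)=k_{\mathcal S^*}(s,x).
\]
\end{theorem}

\begin{proof}
Apply It\^o's formula to $W(t,X_t)$ on $[s,t_1]$ and use (\ref{eq}). Let $t_1\uparrow T$, which is possible because $W$ is continuous, $W_x$ is bounded and $C$ is integrable. Then add the jump at $T$. Substituting the resulting expression for $G(X_T)=W(T,X_T)$ into (\ref{cost}) gives
\begin{equation}\label{gap}
\begin{split}
\mathcal K={}&W(s,x)+\int_s^T(\sigma W_x)(t,X_t)\,dB_t+\int_s^T\Lambda(t,X_t)\,dt\\
&+\int e^{-ct}(f_1+V)\circ dA^{(1)}+\int e^{-ct}(f_2-V)\circ dA^{(2)} .
\end{split}
\end{equation}
The stochastic integral has a bounded integrand, so its mean is zero. The last three terms are nonnegative. Hence $k_{\mathcal S}(s,x)$ is well defined, possibly infinite, and at least $W(s,x)$. Under $\mathcal S^*$ the process stays where $\Lambda=0$, while $A^{(1)}$ acts only where $V=-f_1$ and $A^{(2)}$ acts only where $V=f_2$. So all three terms vanish.
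\end{proof}

\begin{remark}
Conversely, these three terms vanish for any optimal policy, which must therefore be a reflection between $\ta$ and $\tb$ on $[s,T)$. If $\sigma$ is locally Lipschitz, this reflection is pathwise unique, since $\Gamma$ is Lipschitz.
\end{remark}

\section{Optimal Control with a General Terminal Cost}\label{terminal}

We now allow $g$ to leave the interval between the obstacles.

\begin{assumption}\label{A4}
The function $g$ is bounded and continuous. There are $\alpha<0<\beta$ such that $g\le-f_1(T,\cdot)$ on $(-\infty,\alpha]$, $-f_1(T,\cdot)\le g\le f_2(T,\cdot)$ on $[\alpha,\beta]$, and $g\ge f_2(T,\cdot)$ on $[\beta,\infty)$.
\end{assumption}

Put
\[
\tilde g=\max\{-f_1(T,\cdot),\,\min\{g,f_2(T,\cdot)\}\},\qquad
\tilde G(x)=\int_0^xe^{-cT}\tilde g(y)\,dy .
\]

\begin{theorem}\label{general}
Suppose that Assumption \ref{A4} holds, and that Assumptions \ref{A1}--\ref{A3} hold for the game with terminal payoff $\tilde g$. Define $W$ and $C$ from this game by (\ref{W}). Then the conclusions of Theorem \ref{HJB} hold with $W(T,\cdot)=\tilde G$. For the original terminal cost $G$ we have $W=\min_{\mathcal S}k_{\mathcal S}$ on $[0,T]\times\R$. The minimum is attained by following $\mathcal S^*$ on $[s,T)$ and jumping at time $T$ to the nearest point of $[\alpha,\beta]$.
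\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{HJB} for $\tilde g$. Identity (\ref{gap}) now holds with the extra term $(G-\tilde G)(X_T)$ on the right. The function $g-\tilde g$ is nonpositive to the left of $\alpha$, zero on $[\alpha,\beta]$, and nonnegative to the right of $\beta$. Hence $G\ge\tilde G$, with equality on $[\alpha,\beta]$, and so $k_{\mathcal S}\ge W$.

The final jump of the stated policy makes the extra term zero. It moves upward only through points where $\tilde g=-f_1(T,\cdot)$, and downward only through points where $\tilde g=f_2(T,\cdot)$. So it adds nothing to the other terms of (\ref{gap}).
\end{proof}

The case $s=T$ says that $\tilde G(x)$ is the minimum over $y$ of $G(y)$ plus the cost of jumping from $x$ to $y$. This is the definition of $\tilde G$ in \cite{Y}.

\section{The Hypothesis on the Free Boundaries}\label{free}

Theorems \ref{HJB}, \ref{veri} and \ref{general} give the conclusions of Theorems 4.1, 4.2 and 5.2 of \cite{Y}. Our Assumptions \ref{A1} and \ref{A2} are contained in Assumptions 3.1--3.3 there, and our Assumption \ref{A4} follows from Assumption 5.1 there. We have not used the monotonicity of $h,f_1,f_2$ or the $H^1$ regularity of $g$.

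It remains to discuss Assumption \ref{A3}. In \cite{Y} the continuity of $V$ is taken from the literature at the outset, so the stopping sets are closed. The curves $\ta$ and $\tb$ are defined as the inner edges of the components of $E_1$ and $E_2$ that contain all points far to the left and far to the right. They are assumed to be $C^1$ functions on $[0,T]$. That there is no stopping between them is deduced from two cone conditions \cite[Assumptions 3.5 and 3.6]{Y}.

These conditions need an interpretation. As printed, each cone is a subset of the region to which it is adjoined, so each condition is a weak inequality between a number and itself. In the proof of \cite[Proposition 3.5]{Y}, however, the whole cone is adjoined to the continuation region $E=\{t<T,\ -f_1<V<f_2\}$, and the improvement is taken to be strict unless $E$ is unchanged. We read the conditions in that form, with $\gamma>0$ a constant:
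\begin{itemize}
\item[(C)] Let $(s,x)\in E$ with $x<a(s)$. If the cone
\[
\{(t,y):\ s\le t<T,\ x<y\le a(t),\ t-s\le\gamma(y-x)\}
\]
is not contained in $E$, then the maximizer, starting from $(s,x)$, strictly gains by removing it from his stopping set $E_1$. The mirror statement holds for the minimizer when $x>b(s)$.
\end{itemize}

\begin{proposition}
Under Assumptions \ref{A1} and \ref{A2} and condition {\rm(C)}, the section of $E$ at each time $s<T$ is an interval containing $(a(s),b(s))$. The points to its left lie in $E_1$, and those to its right lie in $E_2$.
\end{proposition}

\begin{proof}
No player gains by deviating from a saddle point, so all the cones in (C) lie in $E$. Hence a section that contains $x<a(s)$ contains $(x,a(s)]$, and one that contains $x>b(s)$ contains $[b(s),x)$. Lemma \ref{sign} gives the rest.
\end{proof}

With this reading, the hypotheses of \cite{Y} imply Assumption \ref{A3}. No other reading covers more data, because \cite[Theorems 4.1 and 5.2]{Y} assert in particular that $E$ is the band between the two $C^1$ curves.

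\section*{Concluding Remarks}

Smooth fit came from the bound $|D_r|\le Kr$ and the smoothing of a semigroup on a fixed interval. The time regularity of $W$ came from (\ref{eq}), in which the free boundaries appear only as limits of integration in $\Lambda$. This is why their derivatives are never needed. The band structure of the continuation region and the continuity of its edges remain hypotheses, to be checked in each model; see \cite{DF,XXZ} for such verifications in related problems.

\end{document}
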